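# VARIABLE SELECTION IN SPARSE PREDICTOR ENVELOPES, WITH AND WITHOUT THE RESPONSE

Claude

*Autonomous unpublished manuscript*

Envelope-based sparse partial least squares (Zhu and Su, *Ann. Statist.* **48** (2020) 161–182) uses a response to select predictors. We ask whether the response is needed, and find that it is not. For almost every immaterial covariance matrix, the distribution of the predictors determines the active set. We then derive the sharp threshold for exact selection among $p\to\infty$ normal predictors, when a fixed number are active, the immaterial eigenvectors are uniformly distributed, and any fraction of the observations carry a response. The threshold involves a sum of three information terms, supplied by the response, the active predictors and the inactive predictors. A penalized criterion succeeds above it, and every procedure fails with probability tending to one below it. Without responses, the critical sample size ranges from order $\log p$ to order $\sqrt{p\log p}$, with explicit constants. No eigengap is required, and the immaterial spectrum matters only through its mean and variance.

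*MSC2020 subject classifications.* Primary 62H25, 62J05; secondary 62B10.

*Key words and phrases.* Partial least squares, envelope model, variable selection, unlabeled data, sharp threshold.

## 1. Introduction.

We start from the linear regression

$$Y=\beta^TX+\varepsilon \tag{1}$$

of a response $Y\in\mathbb R^r$ on a random predictor $X\in\mathbb R^p$. Here $X$ and $\varepsilon$ are independent and centered, with covariance matrices $\Sigma$ and $\Sigma_{Y|X}$.

Partial least squares (PLS) fits (1) through a few linear combinations of $X$. Sparse PLS (Chun and Keleş (2010)) also limits the number of predictors in these combinations. Cook, Helland and Su (2013) identified the target of PLS as an envelope in the sense of Cook, Li and Chiaromonte (2010). Zhu and Su (2020) used this to give sparse PLS a population model, and they proved selection consistency under conditions that require $p\log p/n\to0$. Later work includes an envelope estimator that ranks principal components by their relation to the response (Zhang, Deng and Mai (2023)), and prediction bounds for one-component sparse PLS (Castelli, Marteau and Gannaz (2023)).

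Zhu and Su noticed an unusual feature of their model. An oracle that knows the active predictors should keep the inactive ones, because they reduce the variance of the estimator. This suggests a stronger question. Can the predictors reveal which of them are active when no response is observed? If so, how much is an unlabeled observation worth, compared with a labeled one?

Two lines of work are closest to this question. For regression on independent normal predictors, Jin, Kim and Rao (2011) found the sharp threshold for recovering a support of fixed size. It is a minimum of conditional information over subsets of the support, a form extended to general observation models by Scarlett and Cevher (2017). In these results all of the information comes from the response. Sparse principal component analysis uses no response, but relies on a gap between the leading eigenvalues and the others; see Amini and Wainwright (2009), Vu and Lei (2013) and Kumar et al. (2026). The eigenvalues of an envelope can lie anywhere in the spectrum, so this theory does not apply.

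This article makes three contributions. First, we show that the predictor distribution generically identifies a sparse envelope. Second, we construct a selection criterion that combines labeled and unlabeled observations. Third, we prove a converse with the same constant, valid for every bounded immaterial spectrum of positive variance.

The simplest case shows the form of the answer. Take one response, with signal-to-noise ratio $\rho$, and one component with equal loadings on $p_{\mathcal A}$ predictors. Let the immaterial eigenvalues have mean 1 and variance $\tau^2$, and let the material eigenvalue be 1. If $\ell$ of the $n$ observations are labeled, the boundary between exact selection and failure is

$$\frac{\ell}{2}\log(1+\rho)+\frac{n^2\tau^4}{4p(1+\tau^2)}=p_{\mathcal A}\log p. \tag{2}$$

The first term is that of Jin, Kim and Rao. The second is contributed by the inactive predictors.

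Section 2 reviews the model and treats identification. Section 3 gives the criterion and the threshold. Section 4 specializes them to samples with few or no responses, and Section 5 discusses their scope. The main proofs are in the Supplementary Material.

## 2. Review of sparse envelopes and their identification.

### 2.1. *The sparse predictor envelope model.*

The model of Zhu and Su (2020) imposes on (1) the structure

$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{3}$$

Here $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $d$ columns, and $\Omega,\Omega_0$ are positive definite. The envelope is $\mathcal E=\operatorname{span}(\Gamma)$, with projection $P=\Gamma\Gamma^T$. The vectors $\Gamma^TX$ and $\Gamma_0^TX$ are the material and immaterial parts of $X$.

Let $\gamma_j^T$ be row $j$ of $\Gamma$. The active set is $\mathcal A=\{j:\gamma_j\ne0\}$, its size is $p_{\mathcal A}$, and its complement is $\mathcal I$. We do not use minimality of $\mathcal E$, so any $\eta$ is allowed. For an index set $B$, a subscript $B$ denotes a principal submatrix of a $p\times p$ matrix, and the corresponding rows of $X$, $\beta$ or $\Gamma$.

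### 2.2. *Identification from the predictors.*

Model (3) makes $d$ eigenvectors of $\Sigma$ sparse and leaves the others unrestricted. This is enough to tell them apart. Let $S=n^{-1}\sum_{i=1}^nX_iX_i^T$ for independent copies $X_i$ of $X$.

**PROPOSITION 1.** *Fix $p$, $\Gamma$ and $\Omega$, with $p_{\mathcal A}<p-d$. The following hold for Lebesgue-almost every $\Omega_0$.*

(a) *The envelope is the span of those eigenvectors of $\Sigma$ that have fewer than $p-d$ nonzero entries.*

(b) *Let $\widehat\Gamma$ minimize $\log\det(G^TSG)+\log\det(G^TS^{-1}G)$ over semi-orthogonal $p\times d$ matrices $G$ with at most $p_{\mathcal A}$ nonzero rows. As $n\to\infty$, $\widehat\Gamma\widehat\Gamma^T\to P$ almost surely, and the nonzero rows of $\widehat\Gamma$ are eventually those in $\mathcal A$.*

Proposition 1 needs only second moments. The objective in (b) is the usual envelope objective with the response deleted. Part (a) also shows that the sparse models are generically not nested in $d$: a reducing subspace of dimension greater than $d$ involves at least $p-d$ predictors.

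Some exceptional $\Omega_0$ must be excluded. For example, an inactive predictor that is uncorrelated with all others gives a sparse eigenvector of its own.

## 3. The threshold for variable selection.

### 3.1. *Formulation.*

We observe $X_1,\ldots,X_n$ and the responses $Y_1,\ldots,Y_\ell$, where $\ell\le n$. Limits are taken as $p\to\infty$, with either $\ell=0$ or $\ell\to\infty$. We assume (1), (3) and the following conditions, in which $K$ is a constant.

**(C1)** The integers $d,r,p_{\mathcal A}$ and the matrix $\Gamma_{\mathcal A}$ are fixed. The rows of $\Gamma_{\mathcal A}$ occupy unknown positions in $\Gamma$. Given the parameters, $X$ and $\varepsilon$ are normal and the observations are independent.

**(C2)** The eigenvalues of $\Omega$ and $\Sigma_{Y|X}$ lie in $[1/K,K]$, and $\|\eta\|\le K$. These parameters may vary with $p$.

**(C3)** $\Omega_0=O\Lambda O^T$, where $O$ is drawn once from the uniform distribution on the orthogonal group and is not observed. The entries of the nonrandom diagonal matrix $\Lambda$ lie in $(0,K]$, and have mean 1 and variance $\tau^2\ge1/K$.

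Condition (C3) is the quantitative version of "almost every $\Omega_0$." Among distributions of $\Omega_0$ with a given spectrum, it is the only one that does not depend on the arbitrary basis $\Gamma_0$. The mean 1 fixes the overall scale. Probabilities refer to both $O$ and the data.

The average of $\Sigma$ over $O$ is

$$\bar\Sigma=I_p+\Gamma(\Omega-I_d)\Gamma^T.$$

For a nonempty $H\subseteq\mathcal A$, put $R=\mathcal A\setminus H$. Let $\bar\Sigma_{H|R}$ be the conditional covariance of the coordinates in $H$ given those in $R$, under $\mathcal N(0,\bar\Sigma)$. Define

$$
\begin{aligned}
D_Y(H)&=\frac\ell2\log\det\big(I_r+\Sigma_{Y|X}^{-1}\beta_H^T\bar\Sigma_{H|R}\beta_H\big),\\
D_1(H)&=\frac n2\big(\operatorname{tr}\bar\Sigma_H-|H|-\log\det\bar\Sigma_{H|R}\big),\\
D_2(H)&=\frac{n^2\tau^4}{4p(1+\tau^2)}\big(d-\|P_R\|_F^2\big).
\end{aligned}\tag{4}
$$

Write $D=D_Y+D_1+D_2$ and

$$\mathcal D=\min_{\emptyset\ne H\subseteq\mathcal A}\frac{D(H)}{|H|\log p}. \tag{5}$$

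The quantity $D(H)$ measures the information for locating $H$ when $R$ is known. The term $D_Y$ comes from the response, and $D_1$ comes from the covariance matrix of the active predictors.

To understand $D_2$, take $\Omega=I_d$. Then $\Sigma$ is entrywise close to $I_p$ and $D_1=0$. However, $\Sigma^2$ is entrywise close to $(1+\tau^2)I_p-\tau^2P$. An immaterial direction has many small covariances with the inactive predictors, and their squares add up to about $\tau^2$. A material direction has none.

We therefore use the unbiased estimator of $\Sigma^2$,

$$T=\frac1{n(n-1)}\sum_{i\ne i'}X_iX_i^TX_{i'}X_{i'}^T,\qquad \widehat\mu=\operatorname{tr}(T)/p.$$

Traces of such U-statistics are familiar from covariance testing and spectrum estimation (Chen, Zhang and Zhong (2010), Kong and Valiant (2017)).

Let $S_{Y|B}$ be the residual sum of squares matrix, divided by $\ell$, from the regression of $Y$ on $X_B$ without intercept in the labeled sample. Define $L=L_Y+L_1+L_2$ by

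$$
\begin{aligned}
L_Y(B)&=\frac\ell2\log\frac{\det S_{Y|\emptyset}}{\det S_{Y|B}},\\
L_1(B)&=\frac n2\big(\operatorname{tr}S_B-|B|-\log\det S_B\big),\\
L_2(B)&=\frac{n^2}{4p\widehat\mu}\big\|S_B^{-1/2}(T_B-\widehat\mu I)S_B^{-1/2}\big\|_F^2,
\end{aligned}
$$

with $L(\emptyset)=0$, and $L_Y=0$ if $\ell=0$. For a fixed integer $k\ge p_{\mathcal A}$ and a constant $\zeta>1$, we select

$$\widehat{\mathcal A}=\underset{|B|\le k}{\arg\max}\ \{L(B)-\zeta|B|\log p\}. \tag{6}$$

The penalty is of the extended BIC type (Chen and Chen (2008)). The criterion uses none of $d,\Gamma_{\mathcal A},\Omega,\eta,\Sigma_{Y|X}$ or $\tau$.

### 3.2. *Theoretical properties.*

We first give the condition under which (6) succeeds.

**THEOREM 1.** *Assume* (C1)–(C3) *and $n=O(\sqrt{p\log p})$. If $\liminf\mathcal D>\zeta$, then $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$.*

The restriction on $n$ does not affect the threshold. Since $P$ is a projection,

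$$d-\|P_R\|_F^2\ge\sum_{j\in H}\|\gamma_j\|^2>0. \tag{7}$$

Thus $D_2$ alone suffices once $n$ reaches a constant multiple of $\sqrt{p\log p}$, and further observations may be discarded. Since $\zeta>1$ is arbitrary, consistent selection is possible whenever $\liminf\mathcal D>1$.

The next theorem shows that the constant 1 cannot be lowered.

**THEOREM 2.** *Assume* (C1)–(C3)*, and place the rows of $\Gamma_{\mathcal A}$ at uniformly random distinct positions. If $\limsup\mathcal D<1$, then every selector $\widetilde{\mathcal A}$ satisfies $\mathbb P(\widetilde{\mathcal A}=\mathcal A)\to0$. This holds even if the selector knows $\Gamma_{\mathcal A},\Omega,\eta,\Sigma_{Y|X}$ and $\Lambda$.*

Theorem 2 applies to each admissible spectrum $\Lambda$, and not only to a least favorable one. Hence no feature of that spectrum beyond its mean and variance affects the threshold. In particular, it does not matter whether the eigenvalues of $\Omega$ are separated from those of $\Omega_0$ or coincide with some of them.

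By (7), for any fixed $\epsilon>0$,

$$n\ge(1+\epsilon)\,\frac{2\sqrt{(1+\tau^2)\,p\log p}}{\tau^2\min_{j\in\mathcal A}\|\gamma_j\|} \tag{8}$$

suffices for every $\Omega$, $\eta$ and $\ell$ allowed above. No lower bound on the nonzero entries of $\beta$ is needed.

**REMARK.** If the overall scale of $X$ is unknown, divide the predictors by $\{\operatorname{tr}(S)/p\}^{1/2}$. This leaves $L_Y$ and $L_2$ unchanged. Under the conditions of Theorem 1, $\operatorname{tr}(S)/p=1+O_p\{(np)^{-1/2}\}$ and $\max_jS_{jj}=O_p(1)$. So $L_1$ changes by $o_p(1)$ uniformly in $B$, and the theorem remains valid.

## 4. Selection with few or no responses.

Call $n_*$ *critical* if consistent selection is possible when $\liminf n/n_*>1$, and the conclusion of Theorem 2 holds when $\limsup n/n_*<1$. Call an active predictor *hidden* if it belongs to

$$\mathcal H=\{j\in\mathcal A:\Omega\gamma_j=\gamma_j\}.$$

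Equivalently, its row of $\bar\Sigma$ is the corresponding row of $I_p$, as for an inactive predictor.

**COROLLARY 1.** *Assume* (C1)–(C3)*, with $\ell=0$ and $\Omega$ fixed.*

(a) *If $\mathcal H=\emptyset$, the critical sample size is*

$$n_*=2\log p\ \max_{\emptyset\ne H\subseteq\mathcal A}\frac{|H|}{\operatorname{tr}\bar\Sigma_H-|H|-\log\det\bar\Sigma_{H|R}}.$$

(b) *If $\mathcal H\ne\emptyset$, it is*

$$n_*=\frac{2\sqrt{(1+\tau^2)\,p\log p}}{\tau^2}\ \max_{\emptyset\ne H\subseteq\mathcal H}\Big(\frac{|H|}{d-\|P_R\|_F^2}\Big)^{1/2}.$$

The corollary follows from Theorems 1 and 2, because $D_1(H)$ vanishes when $H\subseteq\mathcal H$ and is otherwise a fixed positive multiple of $n$.

Case (b) arises naturally. With one component and fixed $\Omega=\omega$, we have $\bar\Sigma_{jj}=1+(\omega-1)\gamma_j^2$. The predictors have asymptotically equal variances only if $\omega=1$, and then every active predictor is hidden.

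**COROLLARY 2.** *Assume* (C1)–(C3)*, with $d=r=1$ and $|\gamma_j|=p_{\mathcal A}^{-1/2}$ for $j\in\mathcal A$. Put $\omega=\Omega$ and $\rho=\eta^2/\Sigma_{Y|X}$. If $\ell=0$ or $\omega=1$, then*

$$\mathcal D=\frac1{p_{\mathcal A}\log p}\Big\{\frac\ell2\log(1+\rho)+\frac n2(\omega-1-\log\omega)+\frac{n^2\tau^4}{4p(1+\tau^2)}\Big\}.$$

To verify this, put $u=|H|/p_{\mathcal A}$. The three terms in (4) are nonnegative multiples of

$$\log(1+\rho u),\qquad (\omega-1)u+\log\{1-(1-\omega^{-1})u\},\qquad 2u-u^2.$$

Each is concave and vanishes at zero, so the minimum in (5) is attained at $u=1$.

Corollary 2 gives (2), and shows that the constant in (8) is best possible. It also gives the value of unlabeled data when $\omega=1$. A sample of $\alpha n_*$ predictor vectors, with $0<\alpha<1$, multiplies the required number of responses by $1-\alpha^2$. Without responses, $D_1$ and $D_2$ are comparable at the threshold when $|\omega-1|$ has order $(\log p/p)^{1/4}$.

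## 5. Discussion.

Sparsity of an envelope is a much stronger assumption than sparsity of $\beta$, because it generically encodes the active set in the distribution of $X$. The results with $\ell=0$ use no model for $Y$. They therefore hold unchanged for the generalized linear version of the model in Zhu and Su (2020, Section 4), with any link.

The sharp threshold assumes normal data, a fixed number of active predictors and uniformly distributed immaterial eigenvectors. The search in (6) takes polynomial time for fixed $k$, but is expensive. We do not determine the threshold when $p_{\mathcal A}$ grows.

## SUPPLEMENTARY MATERIAL

### A. Proof of Proposition 1.

For almost every $\Omega_0$, its eigenvalues are simple and differ from those of $\Omega$. Each eigenvector of $\Sigma$ then lies in $\mathcal E$, or equals $\Gamma_0o$ for an eigenvector $o$ of $\Omega_0$.

Lebesgue measure is invariant under orthogonal conjugation. Hence, almost everywhere, no such $o$ is orthogonal to a nonzero row of $\Gamma_0$. There are at least $p-d$ such rows, since $\Gamma_0$ has rank $p-d$. The eigenvectors in $\mathcal E$ span it and have at most $p_{\mathcal A}$ nonzero entries. This proves (a).

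If $G_0$ completes $G$, the population objective in (b) equals

$$\log\det(G^T\Sigma G)+\log\det(G_0^T\Sigma G_0)-\log\det\Sigma.$$

By Fischer's inequality it is nonnegative, and it vanishes exactly when $\operatorname{span}(G)$ reduces $\Sigma$. By (a), its only feasible zero is $\mathcal E$. The feasible set is compact and $S\to\Sigma$ almost surely, which gives consistency. Eventually all rows in $\mathcal A$ are nonzero, and the constraint permits no others. ∎

### B. Three lemmas on the criterion.

Throughout this section,

$$c\log p\le n=O(\sqrt{p\log p}) \tag{9}$$

for some $c>0$. Put

$$m=p-d,\qquad \mu=1+\tau^2,\qquad v=\frac n{\sqrt{4p\mu}},\qquad N=\Gamma(\Omega^2-\mu I_d)\Gamma^T.$$

A bound holds *with high probability* if, for each fixed $b$, it fails with probability $O(p^{-b})$. Its constants may depend on $b$. All bounds are uniform over index sets of bounded size.

For a unit vector $u$, the vector $O^Tu$ is uniform on the sphere. Concentration on the sphere and polarization give, with high probability,

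$$\max_{j,l}|(\Sigma-\bar\Sigma)_{jl}|+\max_{j,l}|(\Sigma^2-\mu I-N)_{jl}|=O\big(\sqrt{\log p/p}\big). \tag{10}$$

Given $\Sigma$, the U-statistic $\widehat\mu$ has mean $\mu+O(1/p)$, and its kernel $(X_1^TX_2)^2/p$ has bounded variance. Hence

$$\mathcal G=\{|\widehat\mu-\mu|\le n^{-1/4}\}$$

has probability tending to one.

Let $\bar{\mathbb P}$ denote model (1) with predictor covariance $\bar\Sigma$. We use two facts about normal laws.

**(F1)** Fix $\Sigma$ satisfying (10), and $J\subseteq\mathcal I$ of bounded size. Restrict the data to the responses and the predictors in $\mathcal A\cup J$. For fixed $q>1$, the likelihood ratio with respect to $\bar{\mathbb P}$ has $q$th moment $\{1+O(\log p/p)\}^n\to1$ under $\bar{\mathbb P}$. Indeed, the moment for one observation is a smooth function of $\Sigma_{\mathcal A\cup J}$ near $\bar\Sigma_{\mathcal A\cup J}$, where it takes its minimum value 1. In particular, the two restricted laws are $o(1)$ apart in total variation.

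**(F2)** Consider two centered normal laws whose covariance eigenvalues are bounded away from zero and infinity. Under the first, their log-likelihood ratio has mean $\frac12\sum(u_j-1-\log u_j)$ and variance $\frac12\sum(u_j-1)^2$, where the $u_j$ are the relative eigenvalues. Both are comparable to the squared Frobenius distance between the covariance matrices.

In the next two lemmas, $B=R\cup J$ with $R\subseteq\mathcal A$, $J\subseteq\mathcal I$ and $|B|\le k$. List $R$ first. Let $C$ and $\bar C$ be the inverses of the lower triangular Cholesky factors of $S_B$ and $\bar\Sigma_B$. Let $\mathcal F$ be generated by $\Sigma$, the responses and the predictors in $\mathcal A\cup J$.

**LEMMA 1.** *There is a random symmetric matrix $\Theta$ such that, on $\mathcal G$ and with high probability,*

$$vC(T_B-\widehat\mu I)C^T=v\bar CN_B\bar C^T+\Theta+o(1). \tag{11}$$

*For fixed $t\in(0,1)$ and $b>0$, there is a constant $c_t$ such that, for large $p$,*

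$$\mathbb P(\|\Theta\|_F^2\ge y\mid\mathcal F)\le c_te^{-ty},\qquad y\le b\log p. \tag{12}$$

**PROOF.** Condition on $\Sigma$. Write $X_i=MU_i+\xi_i$, where $U_i=X_{i,\mathcal A\cup J}$ and $MU_i=\mathbb E(X_i\mid U_i)$. The $\xi_i$ are independent of all the $U_i$ and $Y_i$, and their covariance satisfies $0\preceq\Sigma'\preceq\Sigma$. Define

$$\Xi=\frac1{n(n-1)}\sum_{i\ne i'}X_{i,B}X_{i',B}^T\,\xi_i^T\xi_{i'},\qquad \Theta=vC\Xi C^T.$$

Under (10), $\|M\|=O(1)$. The difference $X_i^TX_{i'}-\xi_i^T\xi_{i'}$ involves only $U_i,U_{i'},M^T\xi_i$ and $M^T\xi_{i'}$, which have bounded dimension and bounded covariance. Thus $T_B-\Xi$ is a U-statistic with mean $(\Sigma^2)_B$, and its entries have variance $O(1/n)$.

These entries are polynomials of degree four in normal variables. For such polynomials, $\|\cdot\|_{L^q}\le(q-1)^2\|\cdot\|_{L^2}$ when $q\ge2$ (Janson (1997), Theorem 5.10). Taking $q=\log p$ gives, with high probability,

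$$T_B-\Xi=\mu I+N_B+O(n^{-1/2}\log^2p).$$

Bernstein's inequality and (10) give $S_B-\bar\Sigma_B=O(\sqrt{\log p/n})$ with high probability. Also $\|S_B^{-1}\|=O(1)$ with high probability. To see this, recall that the diagonal entries of an inverse Wishart matrix are scaled inverse chi-squared variables, and combine (9) with $\mathbb P(\chi_f^2\le uf)\le(eu)^{f/2}$.

It follows that $C-\bar C=O(\sqrt{\log p/n})$. On $\mathcal G$, the error in (11) is therefore $O\{v(n^{-1/2}\log^2p+n^{-1/4})\}$. This tends to zero by (9).

For (12), fix a symmetric $F$ with $\|F\|_F=1$, and put $a_{ii'}=X_{i,B}^TC^TFCX_{i',B}$. Since $CS_BC^T=I$, we have $\sum_{i,i'}a_{ii'}^2=n^2$. Given $\mathcal F$, the sum $\sum_{i\ne i'}a_{ii'}\xi_i^T\xi_{i'}$ is a quadratic form in standard normal variables. Its matrix has zero diagonal, Frobenius norm at most $n(\operatorname{tr}\Sigma^2)^{1/2}$ and operator norm at most $nK$.

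Such a form exceeds $2\sqrt y$ times the Frobenius norm plus $2y$ times the operator norm with probability at most $e^{-y}$ (Boucheron, Lugosi and Massart (2013), Example 2.12). So, with conditional probability at least $1-e^{-y}$,

$$\operatorname{tr}(F\Theta)\le\frac{2v}{n-1}\big(\sqrt{y\operatorname{tr}\Sigma^2}+Ky\big)=(1+o(1))\sqrt y,$$

uniformly for $0\le y\le b\log p$. A union bound over a sufficiently fine fixed net of matrices $F$ proves (12). ∎

**LEMMA 2.** *For fixed $b,\epsilon>0$ and large $p$,*

$$\mathbb P\big(\mathcal G\cap\{L(R\cup J)-L(R)\ge x\}\big)\le p^\epsilon e^{-x},\qquad x\le b\log p.$$

**PROOF.** We may assume that $x\ge0$ and $J\ne\emptyset$. Let $V\ge0$ be the increment of $L_Y+L_1$ from $R$ to $B$. It is $\mathcal F$-measurable. We first bound its exponential moments under $\bar{\mathbb P}$, where $X_J$ is standard normal and independent of $(X_{\mathcal A},Y)$.

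By Bartlett's decomposition, the increment of $L_1$ is a sum of boundedly many independent terms. Each has the form

$$\tfrac12\chi_1^2\qquad\text{or}\qquad\tfrac12\{\chi_f^2-n-n\log(\chi_f^2/n)\},\quad f=n-O(1).$$

By Stirling's formula, their moment generating functions at a fixed $t\in(0,1)$ tend to $(1-t)^{-1/2}$.

If $\ell>0$, the increment of $L_Y$ is $-\ell/2$ times the logarithm of a null Wilks statistic. Given the predictors in $B$, this statistic is a product of independent $\operatorname{Beta}\{(\ell-|B|-i+1)/2,|J|/2\}$ variables, $i=1,\ldots,r$. The increment is therefore independent of that of $L_1$. Its moment generating function tends to $(1-t)^{-r|J|/2}$.

Thus $e^{tV}$ has bounded expectation under $\bar{\mathbb P}$ for each $t<1$. By (F1) and Hölder's inequality, $\mathbb E(e^{tV}\mid\Sigma)=O(1)$ whenever (10) holds.

Next, $L_2(B)$ is $\mu/\widehat\mu$ times the squared Frobenius norm of the left side of (11). Since $C$ is triangular, the leading $R\times R$ block contributes exactly $L_2(R)$. Outside this block $\bar CN_B\bar C^T$ vanishes, because $\bar\Sigma_B=\bar\Sigma_R\oplus I$ and $N_B=N_R\oplus0$. Hence, on $\mathcal G$ and with high probability,

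$$L_2(B)-L_2(R)\le(1+o(1))(\|\Theta\|_F+o(1))^2.$$

The event in the lemma then implies $\|\Theta\|_F^2\ge x-V-o(\log p)$. By (12) and the bound on $e^{tV}$, its probability is at most $O(p^{-b})+p^{o(1)}e^{-tx}$. Choose $t$ with $(1-t)b<\epsilon$. ∎

For a nonempty $H\subseteq\mathcal A$, let $\Pi_H$ be the projection of $\mathbb R^d$ onto $\operatorname{span}\{\gamma_j:j\in H\}$. Set

$$\Omega_*=\Pi_H+(I-\Pi_H)\Omega(I-\Pi_H).$$

Then $\Omega_*\gamma_j=\gamma_j$ for $j\in H$.

The quantity $D_1(H)/n$ is the Kullback–Leibler divergence of $\mathcal N(0,\bar\Sigma_{\mathcal A})$ from $\mathcal N(0,\bar\Sigma_R\oplus I_H)$. The rows in $H$ of the difference of these covariance matrices form $\Gamma_H(\Omega-I)\Gamma_{\mathcal A}^T$. Since $\Gamma_H$ is fixed, (F2) gives

$$\|\Omega-\Omega_*\|\le2\|\Pi_H(\Omega-I)\|=O\big(\sqrt{D_1(H)/n}\big). \tag{13}$$

**LEMMA 3.** *For a nonempty $H\subseteq\mathcal A$ and $R=\mathcal A\setminus H$,*

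$$L(\mathcal A)-L(R)=D(H)+o_p\{D(H)+\log p\}.$$

**PROOF.** By (F1), we may treat $L_Y$ and $L_1$ under $\bar{\mathbb P}$. Write $\bar f$ for densities under this law, and $\varphi$ for the standard normal density.

In a correctly specified normal covariance or regression model of fixed dimension, the maximized log-likelihood exceeds its value at the truth by $O_p(1)$. The law of this excess does not depend on the parameters. Up to $O_p(1)$, the increments of $L_Y$ and $L_1$ are therefore

$$\sum_{i\le\ell}\log\frac{\bar f(Y_i\mid X_{i,\mathcal A})}{\bar f(Y_i\mid X_{i,R})},\qquad \sum_{i\le n}\log\frac{\bar f(X_{i,H}\mid X_{i,R})}{\varphi(X_{i,H})}. \tag{14}$$

Their means are $D_Y(H)$ and $D_1(H)$. By (F2), their variances are at most constant multiples of their means.

Lemma 1 with $J=\emptyset$, together with $v^2=O(\log p)$, gives

$$L_2(\mathcal A)-L_2(R)=v^2h(\Omega)+o_p(\log p),$$

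where

$$h(\Omega)=\|\bar\Sigma_{\mathcal A}^{-1/2}N_{\mathcal A}\bar\Sigma_{\mathcal A}^{-1/2}\|_F^2-\|\bar\Sigma_R^{-1/2}N_R\bar\Sigma_R^{-1/2}\|_F^2.$$

The first matrix here is $\Gamma_{\mathcal A}(\Omega-\mu\Omega^{-1})\Gamma_{\mathcal A}^T$. At $\Omega=\Omega_*$ we have $\bar\Sigma_{\mathcal A}=\bar\Sigma_R\oplus I_H$, so the second matrix is the $R\times R$ block of the first. The remaining entries of the first are those of $-\tau^2P$. Thus $v^2h(\Omega_*)=D_2(H)$.

The function $h$ is Lipschitz on the set allowed by (C2). By (13),

$$v^2|h(\Omega)-h(\Omega_*)|=O\big(\sqrt{n/p}\;v\sqrt{D_1(H)}\big)=o\{D_1(H)+\log p\}.\qquad∎$$

### C. Proof of Theorem 1.

Since $D(H)=O(n)$, the hypotheses imply (9). For a candidate $B$, write $R=B\cap\mathcal A$, $J=B\setminus\mathcal A$ and $H=\mathcal A\setminus B$. The criterion at $B$ minus the criterion at $\mathcal A$ is

$$\{L(B)-L(R)-\zeta|J|\log p\}-\{L(\mathcal A)-L(R)-\zeta|H|\log p\}.$$

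There are $O(p^j)$ candidates with $|J|=j$. Apply Lemma 2 with $\epsilon<\zeta-1$ and take a union bound. With probability tending to one, the first bracket is negative for all candidates with $J\ne\emptyset$.

By Lemma 3, with probability tending to one the second bracket is positive for all $H\ne\emptyset$. Each bracket is zero when its set is empty. Hence $\mathcal A$ is the unique maximizer. ∎

### D. A change of measure.

Let $\mathbb X$ be the $n\times p$ predictor matrix. Under the reference law $\mathbb Q$, draw a covariance matrix with uniformly distributed eigenvectors, whose eigenvalues are those of $\Lambda$ together with $d$ zeros. Then draw the rows of $\mathbb X$ independently from the centered normal law with that covariance. This law does not depend on $\mathcal A$.

**LEMMA 4.** *Assume* (9) *and $n\|\Omega-I\|^2=O(\log p)$. For fixed $\epsilon>0$, uniformly over functions $f$ of $\mathbb X$ with values in $[0,1]$ and over the active positions,*

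$$\mathbb E_{\mathbb P}f\le p^\epsilon e^{D_1(\mathcal A)+D_2(\mathcal A)}\,\mathbb E_{\mathbb Q}f+o(1).$$

**PROOF.** *Step 1: Reduction by invariance.* Put $Z=\mathbb X\Gamma$ and $W=\mathbb X\mathbb X^T$. Under both laws, the distribution of $(Z,\mathbb X\Gamma_0)$ is unchanged when $\mathbb X\Gamma_0$ is multiplied on the right by an orthogonal matrix. The pair $(Z,W)$ is a maximal invariant. Hence the conditional law of $\mathbb X$ given $(Z,W)$ is the same under both, and we may take $f=f(Z,W)$.

Let $W_0=G\Lambda G^T$, where $G$ is an $n\times m$ standard normal matrix. Under $\mathbb P$, the rows of $Z$ are independent $\mathcal N(0,\Omega)$, and $W=W_0+ZZ^T$ with $W_0$ independent of $Z$.

Under $\mathbb Q$, $W$ has the law of $W_0$. Independently of $W$, the matrix $W^{-1/2}Z$ is distributed as an $n\times d$ corner of a uniform orthogonal matrix of order $p$. The density of such a corner (Eaton (1989), Chapter 7) gives, on $\{Z^TW^{-1}Z\prec I\}$,

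$$q(Z\mid W)=c_0\det(W)^{-d/2}\det(I-Z^TW^{-1}Z)^{(p-n-d-1)/2},$$

$$c_0=\pi^{-nd/2}\prod_{j=0}^{d-1}\frac{\Gamma\{(p-j)/2\}}{\Gamma\{(p-n-j)/2\}}.$$

In the last display $\Gamma\{\cdot\}$ is the gamma function. Put $\vartheta=n^2/(4p)=O(\log p)$. Stirling's formula yields

$$\log c_0=\frac{nd}2\log\frac m{2\pi}-d\vartheta+o(1). \tag{15}$$

*Step 2: Replacing the shift by a tilt.* The density of $W_0$ is not explicit. We avoid it by showing that adding $ZZ^T$ has asymptotically the same effect as an exponential tilt.

Let $s_1,\ldots,s_d$ be the eigenvalues of $Z^TZ$. The event $\max_is_i\le2Kn$ has probability tending to one. Put $t=1/(2m\mu)$. Define $\mathbb P'$ by keeping the law of $Z$ and, on this event, giving $W$ the conditional density

$$g_Z(W)=\exp\{t\operatorname{tr}(Z^TWZ)\}\prod_{i=1}^d\det(I-2ts_i\Lambda)^{1/2}$$

with respect to the law of $W_0$. Off the event, put $g_Z=1$. We claim that $\|\mathbb P-\mathbb P'\|_{\rm TV}\to0$.

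Condition on $Z$. The law of $W_0$ is invariant under orthogonal conjugation, so we may assume $ZZ^T=\operatorname{diag}(s_1,\ldots,s_d,0,\ldots,0)$. Under $\mathbb P$, the number $s_i$ is added to the $i$th diagonal entry of $G\Lambda G^T$. Under $\mathbb P'$, row $i$ of $G$ instead has covariance $\Psi_{s_i}$, where $\Psi_s=(I-2ts\Lambda)^{-1}$.

Make these $d$ replacements one at a time, conditioning each time on the other rows of $G$. If $z$ is the row being replaced, the off-diagonal entries depend on $z$ only through $\Pi z$, for a fixed projection $\Pi$ of rank at most $n$. It suffices to prove, uniformly in $\Pi$ and $0\le s\le2Kn$, that $z\sim\mathcal N(0,\Psi_s)$ satisfies

$$\big\|\operatorname{Law}(\Pi z,z^T\Lambda z)-\mathcal N(0,\Pi)\otimes\mathcal N(m+s,2m\mu)\big\|_{\rm TV}\to0. \tag{16}$$

Each replacement is then justified by applying (16) with $s=0$ and with $s=s_i$.

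We have $\|\Psi_s-I\|=O(n/p)$. By (F2) and Pinsker's inequality, the law of $\Pi z$ is within $O(n^{3/2}/p)=o(1)$ of $\mathcal N(0,\Pi)$.

Now write $z=\Psi_s^{1/2}x$ with $x$ standard normal, and put $M=\Lambda\Psi_s$. Conditioning on $\Pi z$ amounts to conditioning on $x_1=\Pi'x$, for another projection $\Pi'$ of rank at most $n$. The conditional mean of $z^T\Lambda z=x^TMx$ is

$$\operatorname{tr}M+\{x_1^TMx_1-\operatorname{tr}(M\Pi')\}=m+s+O(n^2/p)+O_p(\sqrt n).$$

Its conditional variance is

$$2\|(I-\Pi')M(I-\Pi')\|_F^2+4\|(I-\Pi')Mx_1\|^2=2m\mu+O_p(n).$$

We use the second-order Poincaré inequality of Chatterjee (2009, Theorem 2.2). For a smooth function $F$ of a standard normal vector, the total variation distance to the normal law with the same mean and variance is at most

$$2\sqrt5\,(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F.$$

Apply it to $x^TMx$ given $x_1$. The gradient factor is $O_p(\sqrt p)$, and the Hessian has bounded operator norm. The distance is therefore $O_p(p^{-1/2})$. The errors in the mean and variance are $o_p(\sqrt p)$ and $o_p(p)$. This proves (16), and hence the claim.

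*Step 3: The likelihood ratio.* Let $\varphi_\Omega$ be the density of $Z$ under $\mathbb P$. The set where $q>0$ has $\mathbb P$-probability one. On it,

$$\log\frac{d\mathbb P'}{d\mathbb Q}=\log\frac{\varphi_\Omega(Z)}{\varphi_I(Z)}+\log g_Z(W)+\log\frac{\varphi_I(Z)}{q(Z\mid W)}. \tag{17}$$

We evaluate the three terms under $\mathbb P$, writing $\doteq$ for equality up to $o_p(\log p)$. By (F2), the first is $\doteq D_1(\mathcal A)$.

The assumption on $\Omega$ gives $Z^TZ/n-I=O_p(\sqrt{\log p/n})$. By (9),

$$\frac1p\sum_is_i^2\doteq4d\vartheta,\qquad \frac np\|Z\|_F^2\doteq4d\vartheta. \tag{18}$$

Expanding the determinants in $g_Z$, we obtain

$$\log g_Z(W)=t\operatorname{tr}\{Z^T(W_0-mI)Z\}+\frac t2\sum_is_i^2+O_p(n^3/p^2).$$

Given $Z$, the first summand is centered with variance $t\sum_is_i^2=O_p(\log p)$. Thus the second term of (17) is $\doteq d\vartheta/\mu$.

For the third term, put $Q=Z^TW_0^{-1}Z$. Then $\det W=\det W_0\det(I+Q)$ and $I-Z^TW^{-1}Z=(I+Q)^{-1}$. By (15), the term equals

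$$-\tfrac12\|Z\|_F^2+d\vartheta+\frac d2\log\det\frac{W_0}m+\frac{p-n-1}2\log\det(I+Q)+o(1). \tag{19}$$

Let $\Delta=W_0/m-I$. Bernstein's inequality on a net of the unit sphere gives $\|\Delta\|=O_p(\sqrt{n/p})$. A variance calculation gives $\operatorname{tr}\Delta=O_p(\sqrt{n/p})$. Moreover,

$$\operatorname{tr}\Delta^2=4\mu\vartheta\{1+o_p(1)\}.$$

Indeed, the diagonal entries contribute $O_p(n/p)$. The other entries contribute $n(n-1)/m$ times a U-statistic in the rows of $G$, whose kernel has mean $\mu$ and bounded variance. It follows that

$$\frac d2\log\det(W_0/m)\doteq-d\mu\vartheta.$$

The matrix $(I+\Delta)^{-1}-I$ is independent of $Z$. Its trace is $\doteq4\mu\vartheta$, and its squared Frobenius norm is $O_p(\log p)$. Taking the conditional mean and variance over $Z$, and using $\vartheta\|\Omega-I\|\to0$, gives

$$m\operatorname{tr}Q\doteq\|Z\|_F^2+4d\mu\vartheta.$$

Also, $\|Q\|=O_p(n/p)$, and $p\operatorname{tr}Q^2\doteq4d\vartheta$ by (18). Since $(p-n-1)/m=1-n/p+O(1/p)$, a second-order expansion gives

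$$\frac{p-n-1}2\log\det(I+Q)\doteq\tfrac12\|Z\|_F^2+2d\mu\vartheta-2d\vartheta-d\vartheta.$$

Hence (19) is $\doteq d\vartheta(\mu-2)$. Adding the three terms of (17),

$$\log\frac{d\mathbb P'}{d\mathbb Q}\doteq D_1(\mathcal A)+d\vartheta\frac{(\mu-1)^2}{\mu}=D_1(\mathcal A)+D_2(\mathcal A).$$

Restrict $f$ to the event that $q>0$ and that (17) is at most $D_1(\mathcal A)+D_2(\mathcal A)+\epsilon\log p$. This changes $\mathbb E_{\mathbb P}f$ by $o(1)$. Replace $\mathbb P$ by $\mathbb P'$ using Step 2, and then apply the bound on the density. ∎

### E. Proof of Theorem 2.

By passing to subsequences, we may assume that one fixed set $H$ of rows of $\Gamma_{\mathcal A}$ satisfies

$$D(H)\le(1-\delta)|H|\log p \tag{20}$$

for some $\delta>0$. By (7), $n=O(\sqrt{p\log p})$. If $n<c\log p$, give the selector additional unlabeled observations until $n\ge c\log p$. For small $c$ this preserves (20), with a smaller $\delta$. We may thus assume (9).

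Reveal the positions of the rows in $R=\mathcal A\setminus H$. Multiply each predictor vector by

$$I+\Gamma(\Omega_*^{-1/2}-I)\Gamma^T.$$

This is a known invertible transformation of $X_R$ alone, so it preserves $D_Y(H)$ and $D_1(H)$. It leaves $\Gamma$ and $\Omega_0$, and hence $D_2(H)$, unchanged. It replaces $\Omega$ by $\Omega_*^{-1/2}\Omega\Omega_*^{-1/2}$ and $\eta$ by $\Omega_*^{1/2}\eta$. By (13) and (20), after enlarging $K$ we may assume $n\|\Omega-I\|^2=O(\log p)$.

Let $\iota$ range over the placements of the rows in $H$, with laws $\mathbb P_\iota$ and active sets $\mathcal A_\iota$. Extend $\mathbb Q$ to the responses by drawing $Y_i$ from $\bar f(\cdot\mid X_{i,R})$. This law does not depend on $\iota$.

The conditional log-likelihood ratio of the responses is the first sum in (14). It is $D_Y(H)+o_p(\log p)$ under $\mathbb P_\iota$. Intersect any event $E$ with the event that this sum is at most $D_Y(H)+\epsilon\log p$. Apply Lemma 4 to the conditional probability of the intersection given $\mathbb X$. This gives

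$$\mathbb P_\iota(E)\le p^{2\epsilon}e^{D_1(\mathcal A)+D_2(\mathcal A)+D_Y(H)}\,\mathbb Q(E)+o(1), \tag{21}$$

uniformly in $E$ and $\iota$.

It remains to remove from the exponent the information carried by $R$. Put

$$x_0=D_1(\mathcal A)+D_2(\mathcal A)-D_1(H)-D_2(H)=O(\log p),$$

$$\mathcal G_0=\mathcal G\cap\{L_1(R)+L_2(R)\ge x_0-\epsilon\log p\}.$$

The event $\mathcal G_0$ does not depend on $\iota$. Apply Lemma 3 without responses, once to $\mathcal A$ and once to $H$, and subtract. This gives $\mathbb P_\iota(\mathcal G_0)\to1$.

Under $\mathbb Q$, the bound (10) holds with $\bar\Sigma=I$ and $N=0$. Also $\|\Sigma\|\le K$ and $\operatorname{tr}\Sigma^2=m\mu$. These are the only properties of $\Sigma$ used in Lemmas 1 and 2. Apply Lemma 2 under $\mathbb Q$, with no responses, an empty active set, and $R$ in the role of $J$. It yields

$$\mathbb Q(\mathcal G_0)\le p^{2\epsilon}e^{-x_0}.$$

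There are at least $(p-p_{\mathcal A})^{|H|}$ placements, and each value of $\widetilde{\mathcal A}$ is correct for at most $|H|!$ of them. Apply (21) to $E=\mathcal G_0\cap\{\widetilde{\mathcal A}=\mathcal A_\iota\}$ and average over $\iota$:

$$
\begin{aligned}
\mathbb P(\widetilde{\mathcal A}=\mathcal A)
&\le\frac{|H|!\,p^{2\epsilon}e^{D_1(\mathcal A)+D_2(\mathcal A)+D_Y(H)}}{(p-p_{\mathcal A})^{|H|}}\,\mathbb Q(\mathcal G_0)+o(1)\\
&=O\big(p^{4\epsilon-|H|}e^{D(H)}\big)+o(1).
\end{aligned}
$$

By (20), this tends to zero when $4\epsilon<\delta$. ∎
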